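# Lower Bounds for Resource Allocation with Piecewise Concave or Piecewise Convex Objective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function evaluations are needed to allocate a given amount of resource optimally among $n$ objective functions. Each function is defined on $I$ consecutive integers and divided into at most $s$ known segments, where $n,s,I\ge2$.

For concave segments and fixed $n$, the answer is $\Theta(s^{n-1}\log(1+I/s^{n-1}))$, so trying all feasible combinations of segments is essentially optimal. For growing $n$, even functions that are zero up to a threshold and concave after it require $\Omega(2^n/n^2)$ evaluations, and as many bits of communication, for a suitable $I=2^{O(n\log n)}$.

For convex segments, fixed $n\ge3$, and $I$ at least a suitable power of $s$, we prove the lower bound $\Omega(s^{(n+1)/2})$. It is tight for odd $n$ and within a factor $O(\sqrt s)$ for even $n$. All lower bounds are unconditional and hold for randomized algorithms.

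## 1 Introduction

### 1.1 The Problem

Let $f_1,\dots,f_n$ be real functions on $\{0,\dots,I-1\}$, where $n,I\ge2$, and let $R$ be an integer with $0\le R\le n(I-1)$. We look for an allocation $(r_1,\dots,r_n)$ attaining

$$\max_{r_1+\dots+r_n=R}\ f_1(r_1)+\dots+f_n(r_n). \tag{1}$$

Andersson and Ygge [2001] measure the complexity of a function by its number of *segments*, that is, intervals on which it is convex or concave. Given two functions of lengths $I_1,I_2$ with $s_1,s_2$ segments, they solve Eq. (1) for all $R$ in $O(I_1s_2+I_2s_1)$ time. More functions are handled by pair-wise aggregation.

They remark that usually only one $R$ is of interest, so that computing the whole aggregated function may be wasteful. For concave functions a binary search avoids the waste, and for arbitrary functions they show NP-hardness. We ask how much can be saved for functions with few segments.

In our model, the domain of each function is partitioned into at most $s$ segments. The algorithm is told $R$ and the segments, and it pays only for evaluating a function at a point. Upper bounds are deterministic. Lower bounds concern the worst-case cost of randomized algorithms that find an exact optimum with probability at least $2/3$.

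If both kinds of segment occur, little can be saved. Take $R=I-1$, $f_1(r)=r^2$ and $f_2(r)=-(R-r)^2$. All allocations tie, and any one value of $f_1$ can be raised by 1 without losing convexity, so $\Omega(I)$ evaluations are needed. This leaves two cases: all segments concave, and all segments convex.

### 1.2 Main results

**Theorem 1** *Let all segments be concave, let $s\ge2$, and put $I_0=(16n)^ns^{n-1}$.*

*(a) $O(n^2s^{n-1}\log(1+I/s^{n-1}))$ evaluations suffice.*

*(b) If $I\ge I_0$, then $\Omega(n^{-2}s^{n-1}\log(2I/I_0))$ evaluations are necessary. This holds even if all functions are nondecreasing and vanish on their first segment, and $f_1,\dots,f_{n-1}$ are known in advance.*

*(c) For fixed $n$ and all $I\ge2$, the number of evaluations needed is $\Theta(s^{n-1}\log(1+I/s^{n-1}))$.*

*The constants in (a) and (b) are absolute.*

For example, three functions with $\sqrt I$ concave segments each force an algorithm to read a constant fraction of its input. Asking for one $R$ instead of all then saves only a constant factor in evaluations.

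The case $s=2$ of part (b) is the first motivating example of Andersson and Ygge: functions that are zero up to a threshold and concave after it. Here $\Omega(2^n/n^2)$ evaluations are needed. In particular, the $2^{n/2}$ meet-in-the-middle method for knapsack [Horowitz and Sahni, 1974] has no counterpart in this model.

The exponential cost remains if the owners of the functions answer other questions, such as what they would demand at a given price.

**Theorem 2** *Let $s\ge2$ and $I\ge I_0$. Suppose that each of $n$ parties holds a nondecreasing function with at most $s$ concave segments, vanishing on the first. Any randomized protocol that, with probability at least $2/3$, tells the parties their shares of an optimal allocation must exchange $\Omega(s^{n-1}/n^2)$ bits.*

For convex segments, the exponent is roughly halved.

**Theorem 3** *Let all segments be convex, fix $n\ge3$, and let $s\ge2$. Then $O(s^{\lceil(n+1)/2\rceil})$ evaluations suffice for every $I$. There is a constant $c=c(n)$ such that $\Omega(s^{(n+1)/2})$ evaluations are necessary whenever $I\ge s^c$.*

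Thus, for fixed $n\ge5$ and large domains, concave segments are polynomially harder than convex ones, although concavity is the classical tractable case.

Our main technical contribution is a pair of constructions in which very many combinations of segments tie for the optimum, each at a different point of $f_n$. Once the ties exist, a small perturbation hides the winner.

### 1.3 A note on earlier work

For concave functions, Eq. (1) can be solved in $O(n\log(2+R/n))$ time [Frederickson and Johnson, 1982]. Lower bounds for that case are studied in [Hochbaum, 1994]. Algorithms that economize on evaluations are studied in [ten Eikelder and van Amerongen, 2021].

For arbitrary monotone functions, Nisan and Segal [2006] show that communication linear in $I$ is needed. We borrow their device of creating ties and perturbing them. Their functions can have about as many segments as points, so in our parameters the resulting bound is $\Omega(s)$. The mixed example in Section 1.1 is a discrete analogue of the difficulty with increasing returns found by Calsamiglia [1977]. For purely concave or purely convex segments, we know of no earlier lower bound on evaluations that exceeds $ns$ by more than a logarithmic factor.

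Matrix searching exploits few convex and concave pieces in dynamic programming [Eppstein, 1990]. Brand and Lassota [2023] give convolution algorithms for nearly convex sequences that are optimal under the min-plus conjecture. That conjecture has since been refuted for polynomially bounded integers [Alman and Vassilevska Williams, 2026; Chan *et al.*, 2026]. Our bounds use no such assumption.

The convex case leads to the constrained Minkowski sums of Bernholt *et al.* [2009]. Related constructions with many hull vertices appear in parametric 0-1 programming [Carstensen, 1983]. Ours uses the evaluation and interpolation idea of Toom's multiplication algorithm [Toom, 1963].

## 2 The Allocation Algorithms

We write $\Delta f(r)=f(r+1)-f(r)$ and number the segments of each function $0,1,\dots$ from the left.

**Definition 1** *A combination $\mathbf b=(b_1,\dots,b_n)$ selects segment $b_i$ of $f_i$ for each $i$. It is feasible if some allocation of $R$ lies in the selected segments.*

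### 2.1 Concave Segments

We use the following result [Frederickson and Johnson, 1982]. Given $n$ sorted lists and a number $k$, one can find how many of the first $k$ elements of their union lie in each list in $O(n\log(2+k/n))$ time.

**Lemma 1** *With concave segments, $O(n^2s^{n-1}\log(1+I/s^{n-1}))$ evaluations suffice.*

**Proof.** If $I\le s^{n-1}$, evaluate everything. Otherwise put $\delta=\lceil I/s^{n-1}\rceil\ge2$.

For $j\ge1$, the combinations $\mathbf b$ and $\mathbf b+(j,\dots,j)$ cannot both be feasible. Every combination is such a shift of one with a zero coordinate, or has a zero coordinate itself. Hence at most $ns^{n-1}$ combinations are feasible.

The differences $\Delta f_i(r)$ within a segment form a nonincreasing list. Order all differences by decreasing value, breaking ties by $(i,r)$. A best allocation within a feasible combination starts at the left ends of its segments and takes the first $k$ differences of the $n$ lists, where $k$ is the remaining resource.

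Evaluate every $\delta$-th difference of every list once, at total cost $O(ns^{n-1})$. Within a combination, the $j$-th of these samples has rank below $(j+n)\delta$ among all differences. Put $j=\max(0,\lfloor k/\delta\rfloor-n)$. Then the first $j$ samples are taken, together with everything before them in their own lists. This accounts for $j\delta$ differences, and fewer than $(n+1)\delta$ remain to be chosen.

Choosing them and evaluating the resulting allocation costs $O(n\log\delta)$ per combination. □

### 2.2 Convex Segments

**Definition 2** *A point of a finite planar set is an upper vertex if it is the unique maximizer of $y+\lambda x$ for some real $\lambda$. For an interval $J$, we write $S|J$ for the points of $S$ with abscissa in $J$.*

For a half-plane in place of $J$, a linear bound as in the next lemma is due to Bernholt *et al.* [2009]. We include a proof.

**Lemma 2** *If $S$ and $T$ have integer abscissae, then $(S+T)|J$ has at most $4(|S|+|T|)$ upper vertices.*

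**Proof.** In each set, keep only the highest point on each vertical line. First consider a single constraint $x\le\beta$, with $\beta$ an integer.

Call a point a *record* at $\lambda$ if its value $y+\lambda x$ exceeds that of every point further left in its own set. A record remains a record as $\lambda$ grows. Give $a\in S$ the key $x(a)$, and give $b\in T$ the key $\beta-x(b)+\frac12$. Then $a+b$ satisfies the constraint exactly when $a$ has the smaller key.

Suppose $a+b$ is the unique maximizer at $\lambda$. Both points are records, since otherwise one could be replaced by a point further left that is at least as good. No record has a key between theirs, since it would be a better feasible replacement for $a$ or $b$. So $a$ immediately precedes $b$ in the list of records sorted by key.

Insert the records one at a time as they appear. Each insertion creates at most one new pair of a point of $S$ immediately followed by a point of $T$. There are therefore at most $|S|+|T|$ upper vertices. The constraint $x\ge\alpha$ is symmetric.

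Now let $J$ contain $w$ integers, and cut the integers into blocks of size $\lceil w/2\rceil$. The sum of two blocks extends beyond $J$ on at most one side. For each block, at most four blocks give a sum that meets $J$. Apply the one-sided bound to the parts of $S$ and $T$ in each such pair of blocks, and add. □

**Lemma 3** *With convex segments, $O(ns(2s)^{\lfloor n/2\rfloor})$ evaluations suffice.*

**Proof.** If two shares are interior to their segments, the total value is a convex function of the amount transferred between them. We can thus move one of them to a segment end without loss. So some optimal allocation has all shares but at most one at segment ends.

Evaluate all segment ends, and let $S_j$ be the set of at most $2s$ points $(r,f_j(r))$ obtained. For each $i$ and each segment $J$ of $f_i$, it remains to maximize $y+f_i(R-x)$ over

$$\Big(\sum_{j\ne i}S_j\Big)\Big|(R-J).$$

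After linear interpolation this objective is convex, and it increases with $y$. It is therefore enough to evaluate it at the upper vertices. Splitting the sum into two halves, Lemma 2 bounds their number by $8(2s)^{\lfloor n/2\rfloor}$. □

## 3 Creating Ties among Concave Segments

A combination of concave segments is solved by finding a price at which the demands add up to $R$. We construct functions for which this price encodes the combination, while the optimal value does not depend on it.

### 3.1 Prices

Assume $I\ge I_0$, and let $L$ be a positive integer with $LI_0\le4I$. Put

$$Q=16ns,\qquad D=2LQ^{n-2},\qquad M=2nD.$$

Define offsets $o_0=0$ and $o_b=(n+1)b+1$ for $1\le b<s$. Call an index $i$ *active* in $\mathbf b$ if $b_i>0$. Then $\sum_io_{b_i}$ equals $(n+1)\sum_ib_i$ plus the number of active indices, so it determines that number.

There are $s^{n-2}(s-1)^2$ combinations in which $n-1$ and $n$ are active. On these, $\sum_io_{b_i}$ takes at most $n^2(s-1)$ values. Let $B$ be a most frequent value.

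**Definition 3** *A combination is balanced if $\sum_io_{b_i}=B$. Let $A$ be the number of active indices in a balanced combination. Let $\mathcal B$ be the set of balanced combinations in which $n-1$ and $n$ are active.*

By the choice of $B$,

$$K:=|\mathcal B|\ge s^{n-1}/(2n^2). \tag{2}$$

Put $a_{i,b}=bQ^{i-1}$ for $i\le n-2$, and $a_{n-1,b}=a_{n,b}=0$. The price of $\mathbf b$ will be given, up to sign and a constant, by

$$t_{\mathbf b}=\sum_ia_{i,b_i}.$$

The digits of $t_{\mathbf b}$ in base $Q$ are $b_1,\dots,b_{n-2}$.

**Lemma 4** *There are bounded functions $d_{i,b}:\mathbb Z\to\mathbb Z$ with $|\Delta^2d_{i,b}|\le1$, identically zero when $a_{i,b}=0$, such that every combination $\mathbf b$ satisfies*

$$\Delta d_{i,b_i}(t_{\mathbf b}-1)=\Delta d_{i,b_i}(t_{\mathbf b})=-2Aa_{i,b_i}\quad\text{for all }i, \tag{3}$$

$$\sum_id_{i,b_i}(t_{\mathbf b})=-At_{\mathbf b}^2. \tag{4}$$

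**Proof.** Let $i\le n-2$, $P=Q^i$ and $a=a_{i,b}$. Let $e(t)$ be the triangular wave $P/4-\operatorname{dist}(t,P\mathbb Z)$, truncated to the range $[-2Aa,2Aa]$. It is integer-valued, changes by at most 1 per step, and satisfies $e(t+P/2)=-e(t)$.

Define $d_{i,b}(0)=Aa^2$ and $\Delta d_{i,b}=-e$. Since $e$ sums to zero over a period, $d_{i,b}$ has period $P$. Since $2Aa\le P/8$, we have

$$e(u)=2Aa\quad\text{and}\quad d_{i,b}(u)=A\big((u-a)^2-u^2\big)\qquad\text{for }|u|\le P/8.$$

Given $\mathbf b$, put $u_i=\sum_{j\le i}a_{j,b_j}$. Then $t_{\mathbf b}\equiv u_i\pmod P$ and $0\le u_i<sQ^{i-1}\le P/8$. This gives Eq. (3), and also

$$d_{i,b_i}(t_{\mathbf b})=A(u_{i-1}^2-u_i^2).$$

These terms telescope to Eq. (4). □

**An Example** For $n=4$ we have $t_{\mathbf b}=b_1+Qb_2$. Near this point, adding $d_{2,b_2}$ turns the parabola $At^2$ into $A(t-Qb_2)^2$. Adding $d_{1,b_1}$ then turns it into $A(t-Qb_2-b_1)^2$. The minimum moves twice and keeps the value zero. The second step appears to depend on $b_2$, but it only needs $t-Qb_2$, which the periodic function $d_{1,b_1}$ reads off modulo $Q$.

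### 3.2 The Objective Functions

For $b\ge1$ define

$$\phi_{i,b}(t)=L\big(t^2+d_{i,b}(t)\big),\qquad g_{i,b}(x)=\min_{t\in\mathbb Z}\big(\phi_{i,b}(t)-tx\big).$$

The function $\phi_{i,b}$ is convex, and $g_{i,b}$ is concave and integer-valued on the integers. The minimum is attained at $t$ exactly when $\Delta\phi_{i,b}(t-1)\le x\le\Delta\phi_{i,b}(t)$.

Put $c_i(\mathbf b)=2L(t_{\mathbf b}-Aa_{i,b_i})$. By Eq. (3), every active $i$ satisfies

$$g_{i,b_i}(x)\le\phi_{i,b_i}(t_{\mathbf b})-t_{\mathbf b}x,\quad\text{with equality exactly when }|x-c_i(\mathbf b)|\le L. \tag{5}$$

Both $t_{\mathbf b}$ and $Aa_{i,b_i}$ lie in $[0,Q^{n-2})$, so $|c_i(\mathbf b)|\le D-2L$. Inactive indices have $a_{i,b_i}=0$ and $d_{i,b_i}=0$. Hence, for balanced $\mathbf b$, Eq. (4) and the definition of $t_{\mathbf b}$ give

$$\sum_{i\text{ active}}\phi_{i,b_i}(t_{\mathbf b})=0,\qquad\sum_{i\text{ active}}c_i(\mathbf b)=0. \tag{6}$$

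We place the functions $g_{i,b}$ in the *windows* $W_b=[o_bM-D,\ o_bM+D]$, and we let $W_0=\{0\}$. The windows are disjoint. They fit in the domain because

$$o_{s-1}M+D<(n+1)sM=\frac{n+1}{64n}LI_0\le I.$$

Let $G$ be the largest $|g_{i,b}(x)|$ with $|x|\le D$. Put $\Lambda=2nG+1$ and $R=BM$, and define

$$f_i(r)=\begin{cases}0,&r=0,\\ \Lambda r+g_{i,b}(r-o_bM),&r\in W_b,\ b\ge1,\\ f_i(r-1),&\text{otherwise.}\end{cases}$$

Each step into or within a window raises $f_i$ by at least $\Lambda-2G\ge1$, and $f_i$ is constant elsewhere. Start a new segment at the left end of each window. Then $f_i$ is nondecreasing and has $s$ concave segments, and it vanishes on the first.

Call $\sum_if_i(r_i)-\Lambda R$ the *excess* of an allocation.

**Lemma 5** *The excess of every allocation is a nonpositive integer. It is zero exactly when there is a balanced $\mathbf b$ such that $r_i=0$ for inactive $i$ and $|r_i-o_{b_i}M-c_i(\mathbf b)|\le L$ for active $i$.*

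**Proof.** The excess is the sum of the integers $f_i(r_i)-\Lambda r_i$. Such a term is at most $G$ inside the windows and at most $G-\Lambda$ outside. So the excess is negative unless all shares lie in windows.

If they do, write $r_i=o_{b_i}M+x_i$, where $x_i=0$ for inactive $i$. Since $|\sum_ix_i|\le nD<M$ and $R=BM$, the combination is balanced and $\sum_ix_i=0$. By Eqs. (5) and (6), the excess is

$$\sum_{i\text{ active}}g_{i,b_i}(x_i)\le\sum_{i\text{ active}}\phi_{i,b_i}(t_{\mathbf b})-t_{\mathbf b}\sum_ix_i=0.$$

The condition for equality follows from Eq. (5). □

### 3.3 Hiding the Optimum

**Definition 4** *For $\mathbf b\in\mathcal B$ and $i\in\{n-1,n\}$, the slot $J_i(\mathbf b)$ is the interval of radius $L$ centred at $o_{b_i}M+2Lt_{\mathbf b}$. A bump is a concave function on a slot that takes values in $[0,\frac14]$ and vanishes at both ends.*

**Lemma 6** *For $i\in\{n-1,n\}$, the $K$ slots of $f_i$ have disjoint interiors. Adding bumps to any of them leaves $f_i$ nondecreasing and its segments concave. Every point in a slot of $f_n$ is the share $r_n$ of some allocation of excess zero.*

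**Proof.** The centre of a slot determines $b_i$ and $t_{\mathbf b}$. The latter determines $b_1,\dots,b_{n-2}$, and balance determines the remaining coordinate. So the centres are distinct, and they are at least $2L$ apart.

For these $i$ we have $\phi_{i,b}(t)=Lt^2$. Thus $g_{i,b}$ is linear with slope $-t$ on $[2Lt-L,2Lt+L]$. Slots lie strictly inside windows, so $f_i$ is linear on each slot and its slope drops by 1 at either end. Bumps change this drop by at most $\frac12$ and each slope by at most $\frac14$. This proves the second claim.

For the last claim, give each active index $j$ the share $o_{b_j}M+c_j(\mathbf b)$, and give the others zero. By Eq. (6), this is an allocation. By Lemma 5, moving up to $L$ units between $r_{n-1}$ and $r_n$ leaves the excess zero. □

It remains to make each slot cost a binary search.

**Lemma 7** *Let $L=4^h$ with $h\ge1$. If unknown bumps are added to the slots of $f_n$, finding an optimal allocation requires at least $Kh/3-1$ evaluations.*

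**Proof.** In each slot $U_0$, choose nested intervals $U_0\supset U_1\supset\dots\supset U_h$. Here $U_j$ is the second or third quarter of $U_{j-1}$, according to an independent fair bit. All ends are integers, and $U_h$ has length 2. Call its midpoint the *summit*.

Let the bump equal $(1-8^{-j})/4$ at both ends of $U_j$, and interpolate linearly. On each side, from one rising piece to the next, the rise shrinks by a factor 8 and the length by a factor at most 8. Hence the bump is concave. The last rising pieces have absolute slope at least $\frac7{16}8^{-h}$. We may therefore raise the summit by $8^{-h}/4$ and still have a bump.

Raise the summit of one uniformly random slot. By Lemmas 5 and 6, every optimal allocation now has $r_n$ at that summit.

Consider an algorithm making at most $E$ evaluations. By averaging, we may fix its coins so that it succeeds with probability at least $2/3$ on this distribution. Let it make one extra evaluation, of $f_n$ at the share it outputs. Until it evaluates the raised summit, it behaves as on the input with no summit raised. Its success probability is thus at most $\mu/K$, where $\mu$ is the expected number of summits evaluated on that input.

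To bound $\mu$, reveal the bits only when needed. Suppose a point $u$ is evaluated in a slot with $j$ revealed bits. While $j<h$ and $u$ is interior to $U_j$, reveal the next bit and increase $j$. The revealed bits then determine the answer.

The two choices of $U_{j+1}$ have disjoint interiors, so each new bit ends this loop with probability at least $\frac12$. An evaluation therefore reveals at most two bits in expectation. Once a summit has been evaluated, all $h$ bits of its slot have been revealed. Hence $h\mu\le2(E+1)$, and $\mu\ge2K/3$ gives the lemma. □

## 4 Creating Ties among Convex Segments

We first show that the upper vertices examined in Lemma 3 cannot be avoided, and then construct many of them.

**Definition 5** *A configuration consists of finite nonempty sets $S_1,\dots,S_k\subset\mathbb Z^2$ and a family of disjoint intervals. Its yield is the total number of upper vertices of $(S_1+\dots+S_k)|J$ over all its intervals $J$.*

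**Lemma 8** *Fix $n$. Suppose a configuration has $n-1$ sets of at most $\sigma$ points, at most $\sigma$ intervals, and yield $V$, and that all its numbers have absolute value at most $X$. Then, for $I>2nX$, allocation with at most $2\sigma+1$ convex segments per function requires at least $2V/3-1$ evaluations.*

**Proof.** Translate each set horizontally so that its least abscissa is zero, and translate the intervals accordingly. Let $R$ be the largest abscissa of $S=S_1+\dots+S_{n-1}$. Then $R<I$.

Discard empty intervals, and shrink each remaining $J$ to the span of the abscissae of $S|J$. Let $H_J$ be the concave function on $J$ whose graph is the upper hull of $S|J$.

For $i<n$, let $f_i(x)$ be the largest ordinate of a point of $S_i$ with abscissa $x$, if there is one. Let $f_n(R-x)=-H_J(x)$ for $x\in J$. Set all other values to a sufficiently negative constant. Each function then has at most $2\sigma+1$ convex segments.

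The optimal value is zero. Each upper vertex gives an optimal allocation, and these have $V$ different values of $r_n$. At each such value, $f_n$ has a segment end or a strict increase in slope. A slight increase of $f_n$ there preserves convexity and forces every optimal allocation to use that value.

Raise one of the $V$ values uniformly at random. As in Lemma 7, an algorithm making $E$ evaluations succeeds with probability at most $(E+1)/V$. □

To obtain a large yield, we put points close to a parabola. Interpolation expresses the square of an $m$-digit number through $2m-1$ squares of small numbers, and each set supplies one of them.

**Lemma 9** *Fix $m\ge1$ and let $k=2m-1$. For all positive integers $p,q$, there is a configuration with $k$ sets of $O(pq)$ points, $O(p^{k-1})$ intervals, and yield at least $q^mp^k$. Its numbers are bounded by a polynomial in $pq$.*

**Proof.** Number the sets $0,\dots,k-1$. A point of set $i$ will correspond to a pair of integers $(u_i,z_i)$ with $0\le u_i<k^mq$ and $0\le z_i<p$. A *choice* is one such pair for every $i$.

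Call $\mathbf u=(u_0,\dots,u_{k-1})$ *admissible* if $u_i=Y(i)$ for some polynomial $Y$ of degree less than $m$. Equivalently, all differences of order $m$ of $\mathbf u$ vanish. The polynomials with coefficients in $\{0,\dots,q-1\}$ give $q^m$ distinct admissible vectors.

There are polynomially many admissible vectors, and two of their polynomials agree at fewer than $m$ points. So there is an integer $Z$ of polynomial size at which all these polynomials differ. Let $\ell_0,\dots,\ell_{k-1}$ be the values at $Z$ of the Lagrange basis polynomials for the nodes $0,\dots,k-1$. They are integers, since the nodes are consecutive integers.

Put $t=\sum_i\ell_iu_i$. For admissible $\mathbf u$, the number $t=Y(Z)$ determines $\mathbf u$. Since $Y^2$ has degree at most $k-1$, we also have

$$\sum_i\ell_iu_i^2=t^2. \tag{7}$$

Put $\gamma=\sum_i\ell_iu_i(z_i-z_0)$, let $\Gamma$ be the maximum of $|\gamma|$ over all choices, and let $N=20(p+\Gamma)$. Define

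$$\xi=Nt+z_0,\qquad\eta=N^2\sum_i\ell_iu_i^2+2N\sum_i\ell_iu_iz_i+z_0^2.$$

Let $\kappa_1,\kappa_2,\dots$ list the differences of order $m$ of $\mathbf u$, followed by the $k-1$ numbers $z_i-z_0$. Take an odd $W$ of polynomial size, larger than twice every possible $|\xi|$ and $|\kappa_j|$. To each choice assign the point

$$\Big(\xi+\sum_{j\ge1}W^j\kappa_j,\ \ -\eta\Big).$$

Both coordinates are sums of $k$ terms, of which the $i$-th depends only on $(u_i,z_i)$. So these points form a sum $S_0+\dots+S_{k-1}$ with $|S_i|\le k^mpq$.

Choices with admissible $\mathbf u$ give at most $(2p)^{k-1}$ different vectors $\kappa$. For each of these, take the interval of $W$ integers centred at $\sum_jW^j\kappa_j$. By uniqueness of balanced base-$W$ expansions, the intervals are disjoint, and each receives exactly the choices with its own $\kappa$. Together they receive all choices with admissible $\mathbf u$, of which there are at least $q^mp^k$.

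We show that these choices give distinct upper vertices. Fix an interval. Within it, $\xi$ determines the choice, $\gamma$ depends only on $t$, and Eq. (7) gives

$$\eta=\xi^2+2N\gamma.$$

Consider the slope of $\eta$ between consecutive values $\xi<\xi'$, with corresponding values $t\le t'$.

- If $t=t'$, the slope is $\xi+\xi'$.
- If $t<t'$, then $\xi'-\xi\ge N/2$, so the slope differs from $\xi+\xi'$ by at most $8\Gamma$.

In both cases the slope is within $2p+8\Gamma<N/2$ of $N(t+t')$.

Now take three consecutive points, with $t\le t'\le t''$. If $t=t''$, the second slope exceeds the first by the first case. Otherwise $N(t'+t'')-N(t+t')\ge N$, and it again exceeds the first. Hence the points $(\xi,-\eta)$ form a strictly concave chain, and all are upper vertices. □

## 5 Proofs of Theorems 1, 2, and 3

**Proof of Theorem 1.** Part (a) is Lemma 1.

For (b), take $h=\lfloor\log_4(4I/I_0)\rfloor\ge1$ and $L=4^h$. Lemma 7 and Eq. (2) give the bound. The additive $-1$ is harmless, since at least one evaluation is needed in the worst case.

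For (c), only the lower bound remains. If $I\ge I_0$, it follows from (b). If $I<I_0$, apply (b) with

$$s'=\Big\lfloor\big(I/(16n)^n\big)^{1/(n-1)}\Big\rfloor<s$$

segments. This gives $\Omega(I)$ when $s'\ge2$; when $s'<2$, the number $I$ is bounded and $\Omega(I)$ is trivial. Finally, $s^{n-1}\log(1+I/s^{n-1})=O(I)$. □

**Proof of Theorem 2.** Deciding with error at most $1/3$ whether two parties' subsets of a $K$-element set intersect requires $\Omega(K)$ bits [Kalyanasundaram and Schnitger, 1992]. We reduce from this problem, using Section 3 with $L=1$.

For $i\in\{n-1,n\}$, party $i$ holds a subset $\mathcal X_i\subseteq\mathcal B$. It raises $f_i$ by $\frac14$ at the centre of $J_i(\mathbf b)$ for each $\mathbf b\in\mathcal X_i$. By Lemma 6, the functions have the required form. The other functions are fixed, so party $n-1$ can simulate their owners.

Suppose $\mathbf b$ lies in both subsets. The central allocation for $\mathbf b$ in the proof of Lemma 6 has value $\Lambda R+\frac12$. Hence every optimal allocation uses a raised point of both functions.

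Conversely, suppose an optimal allocation uses a raised point of both. Its value is at least $\Lambda R$, so its excess before raising was an integer at least $-\frac12$, and hence zero. Let $\mathbf b$ be its combination. By Lemma 5, $\mathbf b\in\mathcal B$ and $r_i\in J_i(\mathbf b)$ for $i=n-1,n$. A slot contains no centre but its own, so $\mathbf b$ lies in both subsets.

After the protocol, two more bits therefore decide intersection. Eq. (2) completes the proof. □

**Proof of Theorem 3.** The upper bound is Lemma 3, since $\lfloor n/2\rfloor+1=\lceil(n+1)/2\rceil$.

For the lower bound we may assume that $s$ is large. Let $\sigma=\lfloor\varepsilon s\rfloor$ for a small constant $\varepsilon=\varepsilon(n)>0$.

If $n=2m+1$, apply Lemma 9 with $p=1$ and $q=\sigma$. This gives $n-2$ sets, one interval, and yield at least $\sigma^m$. Add a set of $\sigma$ points on the horizontal axis, spaced further apart than the total span of the sum and the interval. Use the corresponding $\sigma$ translates of the interval. The yield becomes at least $\sigma^{m+1}$.

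If $n=2m$, then $m\ge2$. Apply Lemma 9 with $p=\lfloor\sigma^{1/(2m-2)}\rfloor$ and $q=\lfloor\sigma/p\rfloor$. This gives $n-1$ sets and yield at least

$$q^mp^{2m-1}=\Omega(\sigma^mp^{m-1})=\Omega(\sigma^{m+1/2}).$$

In both cases the yield is $\Omega(s^{(n+1)/2})$. There are $O(\sigma)$ points per set and $O(\sigma)$ intervals, and all numbers are polynomial in $s$. For small enough $\varepsilon$, Lemma 8 gives the bound with at most $s$ segments per function. □

## 6 Practical Implications

### 6.1 A Power Plant Example

Suppose $n$ plants must together meet a load $R$. Each plant is either switched off, or runs between a minimum and a maximum load at a convex increasing cost.

Take $s=2$ in Section 3, permit only the loads in $\{0\}\cup W_1$, and give plant $i$ the cost $2\Lambda r-f_i(r)$. This cost is zero at zero, and it is positive, increasing and convex on $W_1$. The cheapest schedules are exactly the optimal allocations.

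Thus, for loads of $O(n\log n)$ bits, exact scheduling of even a single period can require $\Omega(2^n/n^2)$ cost evaluations. By Theorem 2, any exact bidding scheme needs as many bits in the worst case. This is so even when all plants have the same operating range.

### 6.2 Discussion

The lower bounds do not depend on long numbers. In Section 3, $G$ and $\Lambda$ are polynomial in $I$, and the bumps take dyadic values of $O(h)$ bits. In Section 4, all numerators and denominators can be taken polynomial in $s$. So $O(\log I)$ bits per value suffice.

The bounds do depend on asking for the exact optimum. The winning allocation in our examples is only slightly better than its rivals, so they do not rule out good approximation algorithms.

## 7 Conclusions and Future Work

For a single total resource and a fixed number of functions, the kind of segment matters as much as the number of segments. On large domains, mixed segments require a number of evaluations linear in $I$. Concave segments require $s^{n-1}$ times a logarithmic factor. Convex segments require about $s^{n/2}$, independently of $I$.

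Two questions about convex segments remain open. For even $n\ge4$, our bounds differ by a factor $\sqrt s$. Also, the constants in Lemma 9 grow quickly with $n$, so it says little when $s$ is constant and $n$ grows. We do not know whether Lemma 3 is close to optimal in that range.

## References

[Alman and Vassilevska Williams, 2026] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[Andersson and Ygge, 2001] A. Andersson and F. Ygge. Efficient resource allocation with non-concave objective functions. *Computational Optimization and Applications*, 20:281–298, 2001.

[Bernholt *et al.*, 2009] T. Bernholt, F. Eisenbrand, and T. Hofmeister. Constrained Minkowski sums: A geometric framework for solving interval problems in computational biology efficiently. *Discrete & Computational Geometry*, 42:22–36, 2009.

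[Brand and Lassota, 2023] C. Brand and A. Lassota. Fast convolutions for near-convex sequences. In *Proceedings of ISAAC*, LIPIcs 283, article 16, 2023.

[Calsamiglia, 1977] X. Calsamiglia. Decentralized resource allocation and increasing returns. *Journal of Economic Theory*, 14:263–283, 1977.

[Carstensen, 1983] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26:64–75, 1983.

[Chan *et al.*, 2026] T. M. Chan, R. Itakura, Z. Ma, and Y. Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.

[Eppstein, 1990] D. Eppstein. Sequence comparison with mixed convex and concave costs. *Journal of Algorithms*, 11:85–101, 1990.

[Frederickson and Johnson, 1982] G. N. Frederickson and D. B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *Journal of Computer and System Sciences*, 24:197–208, 1982.

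[Hochbaum, 1994] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research*, 19:390–409, 1994.

[Horowitz and Sahni, 1974] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21:277–292, 1974.

[Kalyanasundaram and Schnitger, 1992] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5:545–557, 1992.

[Nisan and Segal, 2006] N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129:192–224, 2006.

[ten Eikelder and van Amerongen, 2021] S. C. M. ten Eikelder and J. H. M. van Amerongen. Resource allocation problems with expensive function evaluations. arXiv:2106.05099, 2021.

[Toom, 1963] A. L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Mathematics Doklady*, 3:714–716, 1963.
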